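# Path Variation and the Cost of Dynamic Programming for Quadtree Simplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Marsic and Sun model the simplification of a graphics scene as a tree knapsack problem with impostors, which must be solved again whenever the user moves. We ask which property of the user's path determines the cost of doing so. Consider a complete quadtree with $n$ leaves and capacity $R$, in which only leaves within a fixed distance of the user change. Let $V$ be the largest sum of squared displacements, each capped at $R$, over all subdivisions of the path. We give an online algorithm that computes the exact optimal values for $T$ frames in time $O(R(n+T+V\log n))$. Conversely, for *every* unit-speed path there are node costs for which any pure (max,+) dynamic program that outputs the table of optimal values needs $\Omega(R(T+V/\log^6R))$ operations. This holds even if the path is known in advance and preprocessing within the model is free. After initialization, the algorithm takes $O(R^{3/2}\log n)$ amortized time per frame on any unit-speed path, and $O(R\log n)$ in expectation on a random walk. The two main theorems extend to every fixed dimension.

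**Key words:** tree knapsack, dynamic programming, quadtrees, spatial coherence, tropical circuits.

## 1. Introduction

In the tree knapsack problem (TKP), one selects nodes of a rooted tree, together with all their ancestors, so as to maximize the total benefit within a capacity $R$. Cho and Shaw [5] solve it in $O(nR)$ time by a depth-first dynamic program (DP). Correa, Marsic and Sun [6] obtain the same bound for the exclusive multiple choice version, EMCTKP, in which a subtree may be replaced by an *impostor*.

In their application the tree is a virtual scene, and benefits change around a moving user. Their algorithm DPRTT reuses the DP rows that precede the first modified node, and their Lazy Iterative Arrangement (LIA) moves modified branches to the end of the depth-first order. They measure substantial savings, especially on quadtrees, and attribute them to spatial and temporal coherence. Coherence is left as an informal notion. We ask what quantity measures it: given the user's path, how much recomputation is needed?

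For complete quadtrees and their $d$-dimensional analogues, the answer for pure DP is the $d$-variation $V$ of the path, with each term capped at $R$. We make two contributions:

1. We give an online algorithm that handles $T$ frames of local leaf updates in time $O(R(T+V\log n))$, after $O(nR)$ initialization.
2. We prove that this is optimal up to polylogarithmic factors on each individual unit-speed path, for worst-case node costs, among pure DP algorithms that report the optimum for all capacities. Pure algorithms are those that combine benefits by a fixed pattern of maxima and additions.

Rearranging the depth-first order cannot achieve the first bound. On a planar random walk, DPRTT needs $\Omega(R\sqrt n)$ expected time per frame under every arrangement rule, whereas our algorithm needs $O(R\log n)$.

The standard exact alternative to DPRTT stores a table for each subtree and performs $O(\log n)$ (max,+) convolutions per update. A convolution takes $O(R^2)$ time. Alman and Vassilevska Williams [1] recently reduced this to $O(R^{2-\varepsilon})$ for polynomially bounded integers, and faster methods exist for monotone tables with small entries [4]. On unit-speed planar paths, our amortized bound is $O(R^{3/2}\log n)$ for arbitrary benefits, and faster convolution improves it further (Section 3.3). Eberle et al. [7] and Henzinger et al. [9] maintain knapsack solutions dynamically, but approximately.

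Our lower bound builds on the parse-tree method of Jerrum and Snir [11]; see Jukna [13] for its use in the study of pure DP. Jukna [12] proved lower bounds for a single knapsack instance in a more restricted, "incremental" model. Here we must bound the work that remains after free preprocessing, and show that it adds up over time.

Section 2 defines the problem. Section 3 presents the algorithm and Section 4 the lower bound. Section 5 compares the methods on typical paths, and Section 6 concludes.

## 2. Application Background and Definitions

Fix a dimension $d\ge1$ and a radius $\rho\ge0$. Hidden constants may depend on both. Logarithms are binary, $|\cdot|$ is the maximum norm on points, and additions and comparisons take unit time. We assume $n,R\ge2$.

DEFINITION 1. The *scene* is the grid $\{0,\dots,2^h-1\}^d$, with $n=2^{dh}$ points. Its tree has one node of *level* $j$ for each dyadic cube of side $2^j$, for $0\le j\le h$. Node $v$ has benefit $b_v$ and cost $r_v$, and has an impostor with benefit $b'_v$ and cost $r'_v$.

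All parameters are nonnegative integers. Zero costs are allowed, as in the test scenes of [6]. A cost above $R$ makes a node or impostor unavailable.

DEFINITION 2. A *simplification* is a set of nodes and impostors such that no node occurs with its own impostor, and the parent of a nonroot node occurs whenever that node or its impostor does. We write $\mathrm{OPT}(r)$ for the largest benefit of a simplification of cost at most $r$.

DEFINITION 3. A *path* is a sequence $p_0,\dots,p_T$ of grid points. It has *unit speed* if $|p_t-p_{t-1}|\le1$ for all $t$. Under *leaf updates*, frame $t\ge1$ may change all four parameters of the leaves within distance $\rho$ of $p_t$. Under *hierarchical updates*, it may also change the parameters of their ancestors. We write $\mathrm{OPT}_t$ for the optimum after frame $t$.

DEFINITION 4. The *variation* of the path is
$$V=\max_{0\le t_0<t_1<\dots<t_k\le T}\ \sum_{i=1}^k\min\{|p_{t_i}-p_{t_{i-1}}|^d,\ R\}.$$

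Without the cap, this is the classical $d$-variation of a curve.

## 3. The Nested Windows Algorithm

THEOREM 1. *Let $K=1$ for leaf updates and $K=(\log n)^{2^d}$ for hierarchical updates. On any path, a deterministic online algorithm computes $\mathrm{OPT}_t(r)$ for all $t\le T$ and $r\le R$ in total time*
$$O\big(KR\,(T+V\log n)\big),$$
*after $O(KnR)$ initialization. It uses $O(n+KR\log n)$ words of memory.*

The algorithm summarizes the scene outside each of a sequence of windows around the user. A window may straddle a high-level boundary of the tree, so its summary is a polynomial with several unknowns. Expanding a formula in its subformulas is the idea behind Brent's restructuring [3], and rebuilding at geometrically growing scales is familiar from Bentley and Saxe [2].

A *table* is an array indexed by $0,\dots,R$, with entries in $\mathbb N\cup\{-\infty\}$. Tables form a commutative semiring under
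$$(P\oplus P')(r)=\max\{P(r),P'(r)\},\qquad (PP')(r)=\max_{0\le s\le r}\{P(s)+P'(r-s)\}.$$
Let $[b,r]$ be the table with $b$ at index $r$ and $-\infty$ elsewhere; it is identically $-\infty$ if $r>R$. Put $\mathbf 1=[0,0]$, $\alpha_v=[b_v,r_v]$ and $\beta_v=[b'_v,r'_v]$. The best benefits at each exact cost in the subtree of $v$ form the table
$$F_v=\mathbf 1\oplus\beta_v\oplus\alpha_v\prod_{c\text{ child of }v}F_c. \tag{1}$$
The values $\mathrm{OPT}(r)$ are the prefix maxima of $F_{\rm root}$. The first lemma restates the depth-first DP of [5, 6].

LEMMA 1. *Given a table $P$ and a node $v$ of level $j$, one can compute $PF_v$ in $O(R2^{dj})$ time and $O(R(j+1))$ space.*

*Proof.* Form $P\alpha_v$ and multiply it recursively by each $F_c$ in turn. Then take the maximum with $P$ and $P\beta_v$. Each node costs $O(R)$ time, and each level of the recursion holds $O(1)$ tables. □

DEFINITION 5. Let $W$ be a nonempty set of at most $2^d$ nodes of one level. Expand $F_{\rm root}$ by applying (1) at the proper ancestors of $W$, and replace $F_u$ by an unknown $X_u$ for each $u\in W$. Under hierarchical updates, also regard $\alpha_v,\beta_v$ as unknowns at these ancestors. The resulting polynomial, whose coefficients are tables, is the *context* $Q[W]$.

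A context has $O(K)$ monomials. Under leaf updates, it is multilinear in at most $2^d$ unknowns. Under hierarchical updates, a monomial is determined by where the selection ends on each path from the root to $W$, and by whether it ends with an impostor. This gives at most $(2h+1)^{2^d}$ possibilities, and we index the monomials by these data.

OBSERVATION 1. If all leaves within distance $\rho$ of $p_t$ lie below $W$, then frame $t$ does not change $Q[W]$.

LEMMA 2. *Let $W$ be of level $j+1$ and contain the parents of the nodes in $W'$.*

*(a) $Q[W']$ can be computed from $Q[W]$ in $O(KR2^{dj})$ time.*

*(b) The same can be done in $O(KR^2)$ time if the current tables of the children of $W$ are available.*

*(c) $F_{\rm root}$ can be computed from $Q[W']$ in $O(KR2^{dj})$ time.*

*Proof.* For each $u\in W$, substitute the right side of (1) for $X_u$, writing $X_c$ in place of $F_c$ when $c\in W'$. Each monomial gives $O(1)$ terms. In each term, the coefficient is multiplied by $O(1)$ tables $F_c$ of level $j$. Use Lemma 1 for (a) and direct convolution for (b).

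Then substitute the current values of those $\alpha_v,\beta_v$ that are not unknowns of $Q[W']$, and collect terms. A product of such factors is a single-entry table. Under hierarchical updates, all these products are read off from prefix sums along the $2^d$ paths, computed in $O(h)=O(K)$ time.

For (c), substitute for all unknowns in the same way, using Lemma 1. □

### 3.1. PSEUDO-CODE OF THE ALGORITHM

Let $j_0\ge2$ be the least integer with $2^{j_0-2}\ge\rho$. We may assume $h\ge j_0$, since otherwise $n=O(1)$. Let $J$ be the least level $j\in[j_0,h]$ with $2^{dj}\ge R$, or $J=h$ if there is none. In either case, $2^{dJ}=O(R)$.

Each level $j\in[j_0,J]$ has an *anchor* $c_j$, which is an earlier position of the user. The *window* $W_j$ consists of the cubes of level $j$ that contain a point within distance $2^{j-1}$ of $c_j$. Any $2^j+1$ consecutive integers meet at most two dyadic intervals of length $2^j$, so $W_j$ has at most $2^d$ members.

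We keep the contexts $Q_j=Q[W_j]$. We also store a table $F_v$, possibly outdated, for each node of level at least $J$.

```
ALGORITHM Nested_Windows
begin
  compute the stored tables;
  set all anchors to p_0 and build Q_J, ..., Q_{j0};
  for t := 1 to T do
    apply the update of frame t;
    if |p_t - c_j| > 2^(j-2) for some j then
      k := the largest such j;
      c_j := p_t for j = j0, ..., k;
      if k = J then
        recompute the stored tables of the old and new W_J (Lemma 1);
        recompute those of their ancestors by convolution;
        build Q_J level by level from the root (Lemma 2b);
      endif
      for j := min(k, J-1) downto j0 do
        build Q_j from Q_{j+1} (Lemma 2a);
    endif
    evaluate Q_{j0} (Lemma 2c) and output the prefix maxima;
  endfor
end
```

### 3.2. ANALYSIS

*Proof of Theorem 1.* We claim that the following hold after every frame $t$:

* $|p_t-c_j|\le2^{j-2}$ for every $j$;
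* every $Q_j$ is current;
* every stored table is current, except possibly at $W_J$ and its ancestors.

Suppose level $j$ is not reset in frame $t$. The modified leaves then lie within $2^{j-2}+\rho\le2^{j-1}$ of $c_j$, so Observation 1 applies. For $j=J$, this also preserves the third statement. If level $J$ is reset, every outdated table belongs to the old or new window or to an ancestor of one, and is recomputed.

If a level $j<J$ is reset, then $|c_j-c_{j+1}|=|p_t-c_{j+1}|\le2^{j-1}$. Hence $W_{j+1}$ contains the parents of $W_j$, and Lemma 2(a) applies. This proves the claim, and with it correctness.

Let $M_j$ be the number of frames in which $k=j$. For $j<J$, such a frame costs $O(KR2^{dj})$, by summing a geometric series. For $j=J$, it costs
$$O\big(KR2^{dJ}+K(h-J)R^2\big)=O\big(KR\,(h-J+1)\,2^{dJ}\big),$$
because $R\le2^{dJ}$ whenever $J<h$. The total rebuilding time is therefore
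$$O\Big(KR\Big[\sum_{j<J}M_j2^{dj}+(h-J+1)M_J2^{dJ}\Big]\Big). \tag{2}$$

For each frame $t$ counted by $M_j$, let $s<t$ be the last earlier time at which $c_j$ was set. The intervals $(s,t]$ are disjoint, and $|p_t-p_s|>2^{j-2}$. Thus $M_j\min\{2^{d(j-2)},R\}\le V$. Since $2^{dj}=O(R)$, we get $M_j2^{dj}=O(V)$, so (2) is $O(KRVh)$.

Evaluation costs $O(KR)$ per frame. Testing the anchors costs $O(h)$, and is needed only in the at most $V$ frames in which the user moves.

Initialization applies Lemma 1 at all nodes of level $J$. If $J<h$, it also performs $O(n/R)$ convolutions above that level. Both steps take $O(nR)$ time. The first contexts take $O(KR(h-J+1)2^{dJ})=O(KnR)$ time.

The stored tables occupy $O(n+R)$ words. The contexts and the working space occupy $O(KRh)$ words. □

The theorem concerns optimal values. An optimal simplification can be traced, as in [6], by recording the winning argument of each maximum. The records and the tracing are additional costs.

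### 3.3. SCENE COMPLETENESS AND FASTER CONVOLUTION

The scene completeness condition of [6] requires every leaf to be represented, by itself or by an impostor. It is imposed by deleting the term $\mathbf 1$ from (1), and the proof is unchanged.

Suppose two tables can be convolved in $O(RM)$ time, where $1\le M\le R$. Define $J$ using $M$ in place of $R$. The same proof gives the time bound of Theorem 1 with the cap in Definition 4 lowered to $M$. For leaf updates on unit-speed planar paths, this is $O(R\sqrt M\log n)$ amortized time per frame, since $\min\{\Delta^2,M\}\le\Delta\sqrt M$. Recomputing subtree tables takes $O(RM\log n)$.

## 4. A Lower Bound for Every Path

We now fix all costs, and let frame $t$ change only the benefit of the leaf $p_t$.

DEFINITION 6. A *pure DP* for a given path and given costs is a circuit of binary max and $+$ gates. Its inputs are real constants, variables for the initial benefits, and one *new* variable for each frame. For every $t$, some gate must compute $\mathrm{OPT}_t(R)$ on all nonnegative integer inputs. The *update cost* is the number of gates reachable from a new variable.

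The circuit may depend on the whole path and may reuse any earlier value. Gates that depend only on the initial benefits are free. Once the path and costs are fixed, the value computations of DPRTT and of Nested_Windows are circuits of this kind. Their entries equal to $-\infty$ are then known beforehand and can be removed.

THEOREM 2. *There are constants $c,C>0$, depending only on $d$, with the following property. For every unit-speed path there are costs, with all impostors unavailable, for which every pure DP has update cost at least*
$$c\,R\,\frac{V-CT\log^{d+1}R}{\log^{d+4}R}.$$

Thus the bound already holds for TKP with a single capacity. If the whole table is required and each output entry counts as an operation, we obtain
$$\Omega\big(RT+RV/\log^{d+4}R\big). \tag{3}$$
Indeed, writing the output gives (3) when $V\le2CT\log^{d+1}R$, and together with Theorem 2 it gives (3) otherwise.

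The idea of the proof is that a long displacement touches logarithmically many large subtrees. We show that changing one leaf in each of them forces nearly as much work as solving these subtrees again.

### 4.1. THE COSTS

We use Hoeffding's inequality [10]. A sum of $k$ independent $\{0,1\}$ variables exceeds its mean by $\eta k$ or more with probability at most $e^{-2\eta^2k}$. The same bound holds for sampling without replacement.

LEMMA 3. *There are absolute constants $C_0$ and $\kappa<1$ such that, for every prime $q$ and integer $m$ with $C_0\log q\le m\le q$, some $m$-element set $A\subseteq\{1,\dots,q\}$ has the following property. If $a_1,\dots,a_k$ are independent, and each is uniform on a subset of $A$ of size at least $m/144$, then their sum takes any given value with probability at most $1/q+\kappa^k$.*

*Proof.* Divide the circle $\mathbb R/\mathbb Z$ into $B=1152$ equal half-open arcs. Taking $C_0$ large ensures $q\ge2B$. Each arc then contains at most a fraction $3/(2B)$ of the points $i/q$.

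Choose $A$ uniformly at random. For $\theta\not\equiv0\pmod q$, the set $\theta A/q$ is a uniform $m$-subset of these points. A given arc receives more than $2m/B$ of them with probability at most $e^{-m/(2B^2)}$. For large $C_0$, a union bound gives a set $A$ for which this happens for no arc and no $\theta$.

Every open interval of length $1/B$ now contains at most $4m/B=m/288$ points of $\theta A/q$. Let $U\subseteq A$ have size at least $m/144$. At least half of $\theta U/q$ is at distance at least $1/(2B)$ from any given point of the circle. Therefore
$$\big|\mathbb E_{a\in U}\,e^{2\pi i\theta a/q}\big|\le\frac{1+\cos(\pi/B)}2=:\kappa.$$
By Fourier inversion modulo $q$, each value of the sum has probability at most $(1+(q-1)\kappa^k)/q$. □

Put $w=\lceil C_1\log R\rceil$, with the absolute constant $C_1$ so large that $w\ge12$ and
$$e^{-w/1152},\quad \kappa^{w/24},\quad 2\cdot2^{-w/6}\ \le\ R^{-3}. \tag{4}$$
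Assume $R\ge6w$. By Bertrand's postulate, choose a prime $q$ with $R/(6w)\le q\le R/(3w)$. Let $\ell\le2^h$ be a power of two, and let $m$ be an integer with
$$C_0\log R\le m\le q,\qquad 2m\le\ell^d. \tag{5}$$
Take $A$ from Lemma 3. Call the subtrees of side $\ell$ *blocks*, and designate one as the *reserve*. Assign costs as follows.

* Each block other than the reserve has a root of cost 1 and two disjoint groups of $m$ leaves. The costs in each group are the elements of $A$.
* The reserve has *filler* leaves of costs $1,2,4,\dots,2^{\lfloor\log R\rfloor}$.
* All other leaves cost 1, all other interior nodes cost 0, and all impostors cost $R+1$.

### 4.2. THE WORK CAUSED BY ONE DISPLACEMENT

PROPOSITION 1. *Let $u_1,\dots,u_w$ be leaves in distinct blocks other than the reserve. In any (max,+) circuit computing $\mathrm{OPT}(R)$, at least $Rm/(1440w^3)$ gates are reachable from the benefit variables of these leaves.*

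*Proof.* Call those gates *active*, and let $N$ be their number. Let $v_i$ be the root of the block of $u_i$. Let $O_i$ be a group in that block that does not contain $u_i$; its members are called *options*.

Let $E$ consist of all $v_i$, all $u_i$, all options and all fillers. Every member of $E$ has positive cost. A set $Z\subseteq E$ is *admissible* if its cost $r(Z)$ is at most $R$, and it contains $v_i$ whenever it meets $\{u_i\}\cup O_i$. It is *full* if, in addition, $r(Z)=R$.

Set all variables other than the current benefits of $E$ to zero. The circuit then computes the largest benefit $f(b)$ of an admissible set. We may also replace every constant by zero. To see this, divide the constants by a positive integer $\lambda$. The circuit then computes $f(\lambda b)/\lambda=f(b)$, and we can let $\lambda\to\infty$.

*Step 1: exchanging parts of solutions.* A *parse tree* is obtained by unfolding the circuit from its output, following one input of each max gate and both inputs of each $+$ gate. Its *yield* is the multiset of variables at its leaves. The circuit computes the largest benefit of a yield.

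Evaluating at unit vectors shows that yields have no repeated elements. Evaluating at the indicator of a yield shows that it is contained in an admissible set. Evaluating at the indicator of a full set $Z$ shows that some yield contains $Z$. That yield equals $Z$, since costs are positive. Fix one parse tree for each full set.

Suppose a gate or input $g$ occurs in the trees of full sets $Z$ and $Z'$, with yields $I$ and $I'$ below it. Exchanging the two subtrees gives the yields
$$(Z\setminus I)\cup I'\quad\text{and}\quad(Z'\setminus I')\cup I, \tag{6}$$
and both unions are disjoint. Each has cost at most $R$, and their costs add up to $2R$. So each has cost $R$ and equals the admissible set that contains it. Thus both sets in (6) are full, and $r(I)=r(I')$.

Let $U_g$ be the union of all yields below occurrences of $g$ in the fixed trees. We have shown that at every such occurrence,
$$I=Z\cap U_g,\qquad\text{and }r(I)\text{ depends only on }g. \tag{7}$$

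*Step 2: a random solution.* Choose $S\subseteq\{1,\dots,w\}$ and $a_i\in O_i$, for $1\le i\le w$, uniformly and independently. Put
$$Y=\bigcup_{i\in S}\{v_i,u_i,a_i\}.$$
Then $r(Y)\le w(2q+1)\le R$. Hence, for some $r^*$, the event
$$\mathcal G=\{|S|\ge w/2\text{ and }r(Y)=r^*\}$$
has probability at least $1/(2(R+1))$. Fix a set $D$ of fillers of cost $R-r^*$. On $\mathcal G$, the set $Z=Y\cup D$ is full.

We charge each outcome in $\mathcal G$ to a gate. Descend the parse tree of $Z$, always into a child with the most options, until at most $2|S|/3$ options remain below. More than $|S|/3\ge2$ remain. Continue until the options are first divided between the two children of a $+$ gate $g$. At least $w/6$ options lie outside this occurrence of $g$. One child has at least $w/12$ options, and the other has at least one.

If $g$ is active, charge the outcome to $g$. Otherwise, charge it to the gate at the highest inactive ancestor of this occurrence. The output is active, so that gate is an input of an active gate. Hence at most $2N$ inactive gates are charged.

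*Step 3: an inactive gate receives probability at most $2^{-w/6}$.* Fix one set $Z'$ charged to the gate, with yield $I'$ below it. Then $I'$ contains options from at least $w/6$ blocks and contains no $u_i$. Let $Z$, with yield $I$, be any set charged to the same gate. We claim that its set $S$ includes all those blocks.

Suppose block $i$ is missing, so that $v_i\notin Z$. The first set in (6) contains an option of block $i$, which forces $v_i\in I'$. The second contains $u_i$, which forces $v_i\in Z'\setminus I'$. This is a contradiction. So $S$ contains a fixed set of at least $w/6$ indices, and this has probability at most $2^{-w/6}$.

*Step 4: an active gate receives probability at most $9w/(q^2m)$.* Let its inputs be $g_1$ and $g_2$. Partition $E$ into the classes
$$U_1=U_{g_1},\qquad U_2=U_{g_2}\setminus U_1,\qquad U_3=E\setminus(U_1\cup U_2).$$
By (7), these classes cut each charged $Z$ into the two yields below the gate and the remainder. Since $D$ is fixed, there are numbers $s_1,s_2,s_3$ such that every charged outcome satisfies
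$$r(Y\cap U_k)=s_k\qquad(k=1,2,3). \tag{8}$$
We estimate probabilities in the original product space, without conditioning on $\mathcal G$.

Call $a_i$ *thin* if its class contains fewer than $m/144$ members of $O_i$. Each $a_i$ is thin with probability at most $1/48$, independently of the others. So the probability that at least $w/24$ are thin is at most $e^{-w/1152}\le R^{-3}$.

The *pattern* of an outcome consists of $S$ and the class of each $a_i$ with $i\in S$. Given the pattern, these options are independent and uniform on their sets $U_k\cap O_i$. In particular, the three events (8) are conditionally independent.

Consider patterns with fewer than $w/24$ thin options, at least $w/12$ options in each of $U_1$ and $U_3$, and at least one in $U_2$. Each of $U_1$ and $U_3$ then has at least $w/24$ options that are not thin. Fix the thin ones and apply Lemma 3. Each of the equations for $k=1,3$ has conditional probability at most $1/q+\kappa^{w/24}\le2/q$. Summing over these patterns, the probability of (8) is at most
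$$\frac4{q^2}\,\Pr\big[Y\text{ has an option in }U_2\text{ and }r(Y\cap U_2)=s_2\big]\le\frac4{q^2}\cdot\frac wm.$$
For the last inequality, take a union bound over the index $i$ of an option of $Y$ in $U_2$. Once all other choices are fixed, at most one $a_i\in O_i\cap U_2$ gives the required sum, because the costs in $O_i$ are distinct.

The same estimate holds with $U_1$ and $U_2$ interchanged. The total is at most $8w/(q^2m)+R^{-3}\le9w/(q^2m)$.

*Step 5: counting.* By Steps 2–4 and (4),
$$\frac1{2(R+1)}\le N\,\frac{9w}{q^2m}+2N\,2^{-w/6}\le\frac{10Nw}{q^2m}.$$
Since $q\ge R/(6w)$, we obtain $N\ge Rm/(1440w^3)$. □

### 4.3. SUMMING OVER THE PATH

*Proof of Theorem 2.* Let $\tau_0=C_2w^{d+1}$, where $C_2$ is a sufficiently large constant depending on $d$. Choose $C$ so that $\tau_0\le C\log^{d+1}R$. We may assume $V>\tau_0T$, since otherwise the bound is trivial. In particular, $R>\tau_0\ge6w$.

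Take a subdivision attaining $V$. Its terms exceeding $\tau_0$ sum to at least $V-\tau_0T$. They fall into at most $\log R+1$ ranges $[\tau,2\tau)$, with $\tau_0\le\tau\le R$. Some range therefore contains $k$ terms, where
$$2k\tau\ge\frac{V-\tau_0T}{\log R+1}. \tag{9}$$
Let $\ell$ be the largest power of two not exceeding $\tau^{1/d}/(w+1)$, and let $m=\lfloor\ell^d/6\rfloor$. Then $m\le R/(6w)\le q$ and $m=\Omega(\tau/w^d)$. For large $C_2$, condition (5) holds. Use the costs of Section 4.1.

Let $(s,t]$ be one of the $k$ corresponding time intervals. Some coordinate changes by at least $\tau^{1/d}$ during it. Since the path has unit speed, it visits at least $\tau^{1/d}/\ell\ge w+1$ blocks in these frames. Choose one visited leaf in each of $w$ blocks other than the reserve. At frame $t$, the benefits of these leaves are variables introduced during $(s,t]$.

Apply Proposition 1 to the subcircuit that feeds $\mathrm{OPT}_t(R)$. It has $\Omega(R\tau/w^{d+3})$ gates that are reachable from a variable introduced during $(s,t]$.

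None of these gates is reachable from a variable introduced after $t$. Otherwise, letting that variable tend to infinity would drive the output for frame $t$ to infinity. The gate sets of different intervals are therefore disjoint. The update cost is $\Omega(kR\tau/w^{d+3})$, and (9) completes the proof. □

The restriction to pure DP is necessary. For large scenes with polynomially bounded benefits, Section 3.3 combined with [1] beats (3) on long straight paths.

## 5. Comparison on Typical Paths

We take $d=2$ and leaf updates. In DPRTT, the row of a node summarizes all nodes before it in the depth-first order. It can be reused from the previous frame only if that set of nodes is the same and none of them has been modified. Otherwise it is recomputed at cost $\Omega(R)$.

PROPOSITION 2. *Let $t\ge2$, and let $p_{t-1}$ and $p_t$ lie below different children of the root. Under any choice of depth-first orders, DPRTT spends $\Omega(nR)$ time on frames $t-1$ and $t$ together.*

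*Proof.* Let the two subtrees be $H\ni p_{t-1}$ and $H'\ni p_t$. If $H$ precedes $H'$ in frame $t-1$, all rows of $H'$ are recomputed. If $H'$ precedes $H$ in frame $t$, all rows of $H$ are recomputed. In the remaining case the two subtrees change their relative order, so all rows of $H$ are again recomputed. □

A *random walk* chooses one of the four directions uniformly in each frame, and stays in place if the step would leave the scene.

PROPOSITION 3. *On a random walk of $T\ge2$ frames with a uniform starting point, Nested_Windows takes $O(RT\log n)$ expected time after initialization. DPRTT takes $\Omega(RT\sqrt n)$ expected time under every arrangement rule.*

*Proof.* The walk is the image of a simple random walk $z_t$ on $\mathbb Z^2$ under a folding map that does not increase distances. Fix a level $j$, and split time at the frames in which $c_j$ is reset. Consider the sum of the squared Euclidean displacements of $z$ over the pieces, including the unfinished one. Each step increases this sum by 1 in conditional expectation, so its final expectation is $T$. Each frame counted by $M_j$ ends a piece that contributes more than $4^{j-2}$. Hence $\mathbb E[M_j]\,4^j\le16T$, and (2) gives the first claim.

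The uniform distribution is stationary. Under it, a step moves between two children of the root with probability $1/\sqrt n$. The second claim now follows from Proposition 2. □

Table I collects the bounds. We write $\mu=\min\{n,R\}$ and assume $T\ge n$, so that initialization is absorbed.

*Table I. Amortized cost per frame of computing the table of optimal values.*

| Path | DPRTT, any arrangement | Nested_Windows | Any pure DP, worst-case costs |
|---|---|---|---|
| Alternating between two neighbors across the midline | $\Omega(Rn)$ | $O(R\log n)$ | $\Omega(R)$ |
| Random walk (in expectation) | $\Omega(R\sqrt n)$ | $O(R\log n)$ | $\Omega(R)$ |
| Back and forth along a full row | $\Omega(R\sqrt n)$ | $O(R\sqrt\mu\log n)$ | $\Omega(R\sqrt\mu/\log^6R)$ |

We add three observations.

(i) Straight motion has the largest possible variation, up to a constant. Every unit-speed path has $V\le T\sqrt\mu$, because a displacement $\Delta\le\sqrt n$ contributes at most $\Delta\sqrt\mu$. Cutting the row path into straight pieces of length $\Theta(\sqrt\mu)$ gives $V=\Omega(T\sqrt\mu)$.

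(ii) Visiting many different places need not be expensive. A tour of all leaves in Hilbert order satisfies $|p_t-p_s|^2=O(t-s)$, since any $4^j$ consecutive positions lie in two adjacent squares of side $2^j$. Hence $V=O(T)$, although the tour never revisits a leaf.

(iii) The hierarchy is essential to Theorem 2. Suppose all $n$ leaves are children of the root and the path is known. Then the offline method of Edelsbrunner and Overmars [8] applies. In each period of $n$ frames there are $O(n)$ versions of leaves. Split the lifetime of each into $O(\log n)$ dyadic intervals, and multiply the version into a table while descending the tree of these intervals. This is a pure DP with amortized cost $O(R\log n)$ on every path. So quadtrees, which were faster than flat grids in the experiments of [6], can be polynomially harder for pure DP.

## 6. Conclusions

For complete quadtrees with local leaf updates, the capped variation of a unit-speed path determines the worst-case cost of pure dynamic programming up to polylogarithmic factors. One online algorithm attains this bound on all such paths, so knowing the path in advance saves at most a polylogarithmic factor. Rearranging the depth-first order alone can lose a factor of $\Omega(n/\log n)$.

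It remains open to close the logarithmic gap, and to find the corresponding quantity for unbalanced trees over scenes of uneven density.

## References

1. Alman, J. and Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.
2. Bentley, J. L. and Saxe, J. B.: Decomposable searching problems I: Static-to-dynamic transformation, *J. Algorithms* **1** (1980), 301–358.
3. Brent, R. P.: The parallel evaluation of general arithmetic expressions, *J. ACM* **21** (1974), 201–206.
4. Chi, S., Duan, R., Xie, T. and Zhang, T.: Faster min-plus product for monotone instances, in *Proc. STOC*, 2022.
5. Cho, G. and Shaw, D. X.: A depth-first dynamic programming algorithm for the tree knapsack problem, *INFORMS J. Computing* **9** (1997), 431–438.
6. Correa, C., Marsic, I. and Sun, X.: Exact and heuristic algorithms for dynamic tree simplification, *J. Math. Model. Algorithms* **4** (2005), 331–353.
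7. Eberle, F., Megow, N., Nölke, L., Simon, B. and Wiese, A.: Fully dynamic algorithms for knapsack problems with polylogarithmic update time, in *Proc. FSTTCS*, 2021; arXiv:2007.08415.
8. Edelsbrunner, H. and Overmars, M. H.: Batched dynamic solutions to decomposable searching problems, *J. Algorithms* **6** (1985), 515–542.
9. Henzinger, M., Neumann, S., Räcke, H. and Schmid, S.: Dynamic maintenance of monotone dynamic programs and applications, in *Proc. STACS*, 2023; arXiv:2301.01744.
10. Hoeffding, W.: Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.
11. Jerrum, M. and Snir, M.: Some exact complexity results for straight-line computations over semirings, *J. ACM* **29** (1982), 874–897.
12. Jukna, S.: Limitations of incremental dynamic programming, *Algorithmica* **69** (2014), 461–492.
13. Jukna, S.: *Tropical Circuit Complexity: Limits of Pure Dynamic Programming*, Springer, 2023.
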